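\documentclass{svjour3}
\usepackage{amsmath,amssymb,framed}
\smartqed
\newcommand{\teq}{\approx}
\newcommand{\tneq}{\not\approx}
\newcommand{\card}[1]{\mathsf{card}_{#1}}

\begin{document}

\title{Lower Bounds on Every Graph for Clause Learning with Finite Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Finite model finders show that a model is minimal by refuting all smaller cardinality bounds. Some split on equalities and learn clique lemmas, while others introduce domain constants. We prove lower bounds for both designs that hold for every graph coloring input and every search heuristic, provided each atom is an equality between two vertices or a constraint on the color of one vertex. If equality and clique lemmas yield a resolution refutation of size $S$ for the $k$-colorability of a graph with clique number $\omega$, then $k\le\omega+O(\log^3 S)$. The exponent cannot be lowered below $2$. The bound follows from a theorem about arbitrary theory lemmas, which gives the same additive bound for solvers that prune with the fractional chromatic number. The usual precedence clauses for breaking the symmetry of domain constants escape the additive bound, and can be exponentially better than having no domain constants at all. With these clauses and clique lemmas together, we still have $k\le\omega\,(\omega+O(\log^3 S))$.
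\end{abstract}

\section{Introduction}

Many applications of satisfiability modulo theories (SMT) need a model when a conjecture fails, and a small model is usually the most useful one. Finite model finders obtain it by trying the cardinality bounds $k=1,2,\ldots$ in turn. Each bound below the size of the smallest model has to be refuted. This is already hard when the input is a set of disequalities between constants. Such an input is a graph $G$, and the size of its smallest model is the chromatic number $\chi(G)$.

There are two established ways to refute a bound with clause learning. MACE-style model finders~\cite{McCune,CS} name the $k$ elements by \emph{domain constants}, which makes the problem highly symmetric. Reynolds, Tinelli and Barrett~\cite{RTB} avoid these constants with a theory solver for finite cardinality constraints (FCC). It splits on equalities between terms and learns \emph{clique lemmas}, each stating that some $k+1$ terms are not all distinct. Their solver outperformed a MACE-style encoding on random coloring problems, which they attributed to the absence of symmetries.

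One clique lemma suffices when $k$ is below the clique number $\omega(G)$. The purpose of search and clause learning is to get further, and it is natural to ask how much further they can get. We show that they gain very little on any graph. If the FCC solver finds a minimal model of $G$ in $N$ steps, then
\[
\chi(G)\le\omega(G)+O(\log^3 N).
\]
The constant is absolute. In particular, it does not depend on the number of vertices or on the heuristics for decisions, restarts and clique detection. The running time is thus exponential in $(\chi(G)-\omega(G))^{1/3}$ on each individual input.

We derive this from a theorem that makes no assumption on the theory solver other than its atoms, which may be equalities between vertices and constraints on the color of a single vertex. Every resolution refutation of size $S$ over these atoms uses a clause that is already false after $O(\log^3 S)$ vertices have been colored and $O(\log^3 S)$ colors have been set aside. Almost all of the lower bound on $\chi(G)$ must therefore come from a single theory lemma. As a result, the additive bound survives the addition of domain constants and the precoloring of a clique. It also holds, with the fractional chromatic number in place of $\omega(G)$, for solvers that prune with that stronger quantity.

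The theorem also shows that avoiding a symmetry can be worse than breaking it. With the precedence clauses of MACE-style model finders, there are polynomial-size refutations for graphs on which $\chi-\omega$ is linear in the number of vertices. Yet these refutations too need large cliques. For every graph and every order of its vertices, precedence clauses and clique lemmas together refute only bounds $k\le\omega\,(\omega+O(\log^3 S))$ in size $S$.

We discuss earlier work in Section~\ref{sec:related} and fix notation in Section~\ref{sec:prelim}. Section~\ref{sec:system} describes a proof system that contains both designs, and Section~\ref{sec:main} proves the general theorem. Sections~\ref{sec:bounds} and~\ref{sec:symmetry} apply it to solvers without and with precedence clauses. Section~\ref{sec:results} gives consequences for concrete graphs and examines how far the bounds could be improved.

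\section{Related Work}\label{sec:related}

Splitting on whether two vertices have the same color goes back to Zykov. McDiarmid~\cite{McD} proved exponential lower bounds on the resulting search trees for dense random graphs. These do not apply in the presence of clause learning. Solvers that combine such splits with learning were developed for graph coloring in~\cite{SHM,HK,BFHM}. The clique-based pruning of~\cite{HK,BFHM} falls under our Theorem~\ref{thm:additive}. Their Mycielskian lemmas are covered by the more general Theorem~\ref{thm:main}.

For a fixed number of colors, exponential lower bounds are known for resolution on sparse random graphs~\cite{BCMM}, and for stronger systems on specially constructed graphs~\cite{AO} and on sparse random graphs~\cite{CRNPR}. Our bounds are complementary. They say nothing for constant $k$, but hold for every graph. The view of DPLL($T$) executions as resolution proofs from theory lemmas is developed in~\cite{RKG}. Some lower bounds for DPLL($T$) count the theory lemmas that are needed~\cite{HHK}. Counting cannot give our results, since few clique lemmas may suffice for a large gap (Section~\ref{sec:limits}).

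The closest work concerns the weak pigeonhole principle. Raz~\cite{Raz} proved that it is exponentially hard for resolution with any number of pigeons. Razborov~\cite{R03,R04} obtained the bound $\exp(\Omega(d/\log^2 m))$ for $m$ pigeons with at least $d$ holes each; see also~\cite{RNRS}. This already shows that the plain MACE-style encoding is hard on every graph when $k$ is large, because its clauses are among those of the pigeonhole formula. That argument fails as soon as clique lemmas or precedence clauses are added, since either makes the pigeonhole principle easy.

Our proof builds on Razborov's pseudo-width method. The random thresholds of Lemma~\ref{lem:filter} and the dimension count of Lemma~\ref{lem:poly}, which we state in dual form, are his~\cite{R03}. So is the device of splitting the vertices at random~\cite{R04}. What we add is to treat the theory lemmas of the proof itself as pigeons, alongside the vertices, and to draw a structural conclusion about arbitrary lemmas. The upper bound in Section~\ref{sec:limits} adapts a construction of Buss and Pitassi~\cite{BP}.

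\section{Preliminaries}\label{sec:prelim}

We write $[k]$ for $\{1,\ldots,k\}$ and take logarithms to base $2$. Graphs are finite, and have no loops unless we say otherwise. We denote by $K_m$ the complete graph on $m$ vertices, and by $\omega$, $\chi$ and $\chi_f$ the clique number, the chromatic number and the fractional chromatic number~\cite{SU}. The last of these is the least ratio $a/b$ such that the vertices can be given $b$-element subsets of $[a]$, with disjoint sets for adjacent vertices. The \emph{join} of several graphs is their disjoint union together with all edges between different parts.

A \emph{refutation} of a clause set $F$ is a sequence of clauses ending with the empty clause, each of which is a member of $F$ (an \emph{axiom}) or a resolvent of two earlier ones. Its \emph{size} is the number of clauses. We use the standard fact that replacing atoms by truth values or by other atoms turns a refutation of $F$ into a refutation, no larger, of those resulting clauses that have not become true. When we say that a clause is derived, a subclause will do.

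If $X$ is a sum of independent $0$--$1$ variables with mean $\mu$, the Chernoff bounds give $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge 2M]\le e^{-M/3}$ for every $M\ge\mu$.

\section{A Proof System for Cardinality Constraints}\label{sec:system}

Fix a non-empty graph $G=(V,E)$ and an integer $k\ge1$. The vertices are constants of an uninterpreted sort. The input consists of $u\tneq v$ for each $uv\in E$ and of the literal $\card{k}$, which bounds the size of the sort by $k$. We call the elements of $[k]$ \emph{colors}, and let $c_1,\ldots,c_k$ be distinct domain constants that name them. A solver need not use these constants.

\subsection{Atoms and Lemmas}

We allow two kinds of atoms: $u\teq v$ for distinct vertices $u$ and $v$, and $v\in B$ for a vertex $v$ and a set $B\subseteq[k]$. Literals of the first kind are \emph{equalities} and \emph{disequalities}. Literals of the second kind are \emph{unary}, and a unary literal \emph{accepts} the colors that make it true. We write $v\teq c_j$ for the unary atom $v\in\{j\}$. From now on, clauses are over these atoms unless stated otherwise.

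\begin{definition}[Conflict graph]
The \emph{conflict graph} of a clause $A$ is obtained from the disjoint union of $G$ and the complete graph on $c_1,\ldots,c_k$ as follows.
\begin{enumerate}
\item Add the edge $uv$ for each equality $u\teq v$ in $A$. Add the edge $vc_j$ whenever a unary literal of $A$ on $v$ accepts $j$.
\item Identify $u$ and $v$ for each disequality $u\tneq v$ in $A$. Identify $v$ and $c_j$ whenever $j$ is the only color accepted by no unary literal of $A$ on $v$.
\end{enumerate}
\end{definition}

The conflict graph may have loops. It represents the negation of $A$, so $A$ holds in all $k$-colorings of $G$ exactly when its conflict graph is not $k$-colorable. A theory solver typically recognizes this by computing a lower bound on the chromatic number.

\begin{definition}[Bound]\label{def:bound}
A graph parameter $\beta$ with $\beta(K_m)=m$ for all $m$ is a \emph{bound} if
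\begin{enumerate}
\item $\beta(H)\le\beta(H')$ whenever there is a homomorphism from $H$ to $H'$;
\item deleting a vertex lowers $\beta$ by at most $1$;
\item gluing $K_m$ to $H$ along a possibly empty clique gives a graph with $\beta$ at most $\max(\beta(H),m)$.
\end{enumerate}
\end{definition}

Clearly $\omega$ is a bound, and every bound is at least $\omega$. The parameter $\chi_f$ is a bound as well. The first two properties are standard. For the third, color $H$ by $b$-subsets of $[a]$ with $a/b=\max(\chi_f(H),m)$, and give the new vertices disjoint sets that are unused on the common clique.

\begin{definition}[Lemmas]
A clause is a \emph{$\beta$-lemma} if its conflict graph has a loop or has $\beta>k$. It is a \emph{basic lemma} if its conflict graph has a loop or a vertex adjacent to all of $c_1,\ldots,c_k$.
\end{definition}

Every basic lemma is an $\omega$-lemma, and every $\omega$-lemma is a $\beta$-lemma for every bound $\beta$.

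\begin{example}
The input disequalities and the lemmas of the theory of equality are basic. So are the clauses $v\teq c_1\vee\cdots\vee v\teq c_k$ and $u\tneq c_j\vee v\tneq c_j$, for $uv\in E$, of the MACE-style encoding. The same holds for the order and binary encodings, whose variables are unary atoms.

A clique lemma $\bigvee_{i<j}t_i\teq t_j$ on $k+1$ terms is an $\omega$-lemma. The terms may be vertices or domain constants, with equalities between two domain constants omitted. The variant studied in~\cite{RTB}, which lists the asserted literals that entail a clique, is also an $\omega$-lemma. \qed
\end{example}

\subsection{Solver Executions}

An execution of DPLL($T$) that derives $\neg\card{k}$ from the input disequalities in $N$ rule applications yields a refutation of size $O(N)$ in the usual way~\cite{RKG}. Each step of conflict analysis is one resolution step. The last conflict is reduced to the empty clause with at most one more step for each propagated literal.

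To remove the cardinality atoms, set $\card{j}$ to true for $j\ge k$ and to false for $j<k$. The lemmas of the FCC solver that remain are equality lemmas and clique lemmas on at least $k+1$ terms. Hence a lower bound on refutations from $\omega$-lemmas is a lower bound on all executions of that solver.

\section{Short Refutations Use a Shallow Lemma}\label{sec:main}

We describe a node of the search by the colors that remain available. A \emph{list assignment} $L$ gives each vertex a non-empty set $L(v)\subseteq[k]$. The vertex is \emph{fixed} if $|L(v)|=1$ and \emph{open} otherwise. For $t\ge2$, we call $L$ \emph{$t$-loose} if every open vertex has at least $t$ colors and the color of a fixed vertex never occurs in the list of a neighbor.

A literal is \emph{false under $L$} in the following cases:
\begin{itemize}
\item it is a unary literal on $v$ that accepts no color in $L(v)$;
\item it is $u\teq v$, and $uv\in E$ or $L(u)\cap L(v)=\emptyset$;
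\item it is $u\tneq v$, and $u$ and $v$ are fixed to the same color.
\end{itemize}
A clause is false under $L$ if all its literals are.

\begin{definition}[Refinement]
Let $Y$ be a set of at most $r$ open vertices of $L$ and $Z$ a set of at most $r$ colors. Obtain $L'$ by fixing each $v\in Y$ to a color in $L(v)\cap Z$ and deleting $Z$ from the lists of all other open vertices. If these other vertices stay open and $L'$ is $2$-loose, then $L'$ is an \emph{$r$-refinement} of $L$.
\end{definition}

For $S\ge2$ we use the parameters
\[
\ell=\lceil\log 3S\rceil+1,\qquad w=64\ell(\ell+1),\qquad \delta=450w,\qquad s=(\ell+1)\delta,
\]
and put $r(S)=32s$. Thus $r(S)=O(\log^3S)$. We have not tried to optimize the constants.

\begin{theorem}\label{thm:main}
Let $F$ be any set of clauses over equality and unary atoms that has a refutation of size at most $S$. Let $L$ be an $r(S)$-loose list assignment for $G$. Then some clause of $F$ is false under an $r(S)$-refinement of $L$.
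\end{theorem}

The rest of this section proves the theorem. We walk from the empty clause to an axiom while maintaining a small partial coloring. The walk avoids every axiom that can be satisfied in many disjoint ways. For the axiom where it ends, few vertices and colors meet all the ways of satisfying it, and these give the refinement.

We first remove the fixed vertices. If $u$ is fixed to $j$ and $v$ is open, replace the atom $u\teq v$ by $v\teq c_j$. Replace atoms that mention only fixed vertices by their truth values. If the image of a clause is false under a refinement of $L$, so is the clause itself.

Next, discard all clauses that are not ancestors of the empty clause. Every remaining atom is resolved upon, so at most $2S$ vertices occur in the refutation, and all of them are open. Until the end of the section, \emph{vertex} means one of these and \emph{clause} means a clause of the refutation. We write $r$ for $r(S)$.

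\subsection{Demands}

A \emph{block} is a pair $(I,j)$, where $I$ consists of one vertex or of two non-adjacent vertices, and $j$ is a color in the lists of all vertices of $I$. Two blocks are \emph{disjoint} if they share neither a vertex nor their color. The block $(I,j)$ \emph{hits} a clause $C$ if $C$ has a unary literal on a vertex of $I$ that accepts $j$, or if $I=\{u,v\}$ and $C$ contains $u\teq v$. An axiom is \emph{wide} if it is hit by $8s$ pairwise disjoint blocks.

Given a set $U$ of vertices, we form two kinds of \emph{demands}. Each demand is a set of blocks.
\begin{itemize}
\item The demand of a vertex $v$ consists of the blocks $(\{v\},j)$ for the first $r$ colors $j$ of $L(v)$.
\item The demand of a wide axiom consists of $s$ pairwise disjoint blocks that hit it and have all their vertices in $U$.
\end{itemize}
All demands are \emph{tracked}, except those of the vertices in $U$.

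Each demand $i$ will have a threshold $a_i\in[\ell]$. Its \emph{load} in a clause $C$ is the number of its blocks that hit $C$. It is \emph{heavy} in $C$ if its load is at least $a_i\delta$, and \emph{overloaded} if its load is at least $(a_i+1)\delta$. A clause is \emph{fat} if at least $w$ tracked demands are overloaded in it.

\begin{lemma}\label{lem:filter}
One can choose $U$, the demands of all wide axioms, and the thresholds so that the following hold for every clause $C$.
\begin{enumerate}
\item If all vertices in the disequalities of $C$ belong to $U$, there are at most $w$ of them.
\item If $C$ is not fat, at most $36w$ demands are heavy in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each vertex in $U$ independently with probability $1/2$. For a wide axiom, fix $8s$ disjoint blocks that hit it. They lie inside $U$ independently, each with probability at least $1/4$. So, except with probability $e^{-s/4}$, at least $s$ of them do, and the first $s$ form its demand. If fewer do, we omit the demand and count this as a failure. Point~1 fails for a given clause with probability at most $2^{-w}$.

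Choose the thresholds independently of each other and of $U$, with $\Pr[a_i\le b]=2^{b-\ell}$ for $b\in[\ell]$. For every integer $b$,
\begin{equation}\label{eq:ratio}
\Pr[a_i\le b]\le 2\Pr[a_i\le b-1]+\frac1{3S}.
\end{equation}
Fix a clause $C$ and one of the two kinds of demands. For the demands of axioms, also condition on $U$. In either case the loads are now determined. Let $H$ count the heavy demands of this kind, and let $X$ count those that are tracked and overloaded. Each of $H$ and $X$ is a sum of independent $0$--$1$ variables.

There are at most $2S$ demands of this kind, and each is tracked with probability at least $1/2$, independently of its threshold. Applying~(\ref{eq:ratio}) with $b=\lfloor\text{load}/\delta\rfloor$ gives $\mathbb{E}H\le4\,\mathbb{E}X+1$. If $\mathbb{E}X\ge2w$, then $X\ge w$, and so $C$ is fat, except with probability $e^{-w/4}$. Otherwise $\mathbb{E}H\le9w$, and $H\le18w$ except with probability $e^{-3w}$. Taking both kinds together, Point~2 fails for $C$ with probability at most $2e^{-w/4}$.

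The total probability of failure is at most $4Se^{-w/4}<1$. \qed
\end{proof}

We fix these choices. In each fat clause we \emph{mark} $w$ tracked demands that are overloaded in it.

\subsection{Avoiding Fat Clauses}

Let demand $i$ have $N_i\in\{s,r\}$ blocks, numbered from $1$ to $N_i$, and put
\[
d_i=N_i-a_i\delta-\delta/2 .
\]
Then $\delta/2\le d_i\le r$. We introduce a real variable $z_i$ for each tracked demand. A \emph{selection} $\varphi$ maps some tracked demands to one of their own blocks each. For a polynomial $P$, we write $P|\varphi$ for the result of replacing each $z_i$, with $i$ in the domain of $\varphi$, by the number of the block $\varphi(i)$.

\begin{lemma}\label{lem:poly}
There is a non-zero polynomial $P$, of degree less than $d_i$ in each $z_i$, with the following property. If $C$ is fat and $\varphi$ maps every marked demand of $C$ to a block that does not hit $C$, then $P|\varphi$ is the zero polynomial.
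\end{lemma}

\begin{proof}
The polynomials with these degree bounds form a space of dimension $\Delta=\prod_i d_i$. Let $M$ be the set of marked demands of a fat clause $C$. It suffices to consider selections with domain $M$. Each $i\in M$ is overloaded, so at most $d_i-\delta/2$ of its blocks fail to hit $C$. Each selection imposes $\prod_{i\notin M}d_i$ homogeneous linear conditions on $P$. The number of conditions for $C$ is therefore at most
\[
\Delta\prod_{i\in M}\Bigl(1-\frac{\delta}{2d_i}\Bigr)\le\Delta\, e^{-w\delta/(2r)}=\Delta\, e^{-\ell}<\frac{\Delta}{S}.
\]
There are at most $S$ fat clauses, so the system has a non-zero solution. \qed
\end{proof}

\begin{definition}[Position]
A \emph{position} consists of a set $\gamma$ of pairwise disjoint blocks and a selection $\varphi$ with values in $\gamma$ such that
\begin{enumerate}
\item $P|\varphi$ is not the zero polynomial;
\item if a block of $\gamma$ contains a vertex $v\notin U$, then it is the value of $\varphi$ on the demand of $v$.
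\end{enumerate}
The position \emph{serves} the demands in the domain of $\varphi$ and the demands of the vertices of $U$ covered by $\gamma$. It \emph{evades} a clause $C$ if no block of $\gamma$ hits $C$ and, for each disequality $u\tneq v$ in $C$, some block of $\gamma$ has vertex set $\{u,v\}$.
\end{definition}

We view $\gamma$ as a proper partial coloring. By Point~2, the demand of a vertex is served exactly when the vertex is covered, and every block of $\gamma$ with two vertices lies inside $U$.

\begin{lemma}\label{lem:extend}
Suppose a position evades $C$ and $|\gamma|\le75w$. Let $i$ be an unserved demand that is not heavy in $C$. Then the position can be extended by one block to a position that evades $C$ and serves $i$.
\end{lemma}

\begin{proof}
Fewer than $a_i\delta$ blocks of $i$ hit $C$. Each color used by $\gamma$ occurs in at most one block of $i$. So does each vertex covered by $\gamma$, since if $i$ is the demand of a vertex, that vertex is not covered. Hence at most $3|\gamma|\le\delta/2$ blocks of $i$ meet $\gamma$. This leaves at least $d_i\ge1$ blocks that are disjoint from $\gamma$ and do not hit $C$.

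If $i$ is not tracked, add any of them. Otherwise, $P|\varphi$ is non-zero and has degree less than $d_i$ in $z_i$, so it cannot vanish identically at $d_i$ values of $z_i$. Add a block at which it does not vanish, and make this block $\varphi(i)$. \qed
\end{proof}

\subsection{Descending Through the Refutation}

A position is \emph{good} for $C$ if it evades $C$, serves every demand that is heavy in $C$, and has at most $37w$ blocks. The empty position is good for the empty clause. The procedure in Figure~\ref{fig:descend} moves a good position from a resolvent to one of its premises.

\begin{figure}[t]
\begin{framed}
{\bf Input:} A resolvent $C$ with pivot atom $x$, and a position that is good for $C$\\
{\bf Output:} A premise $D$ of $C$, and a position that is good for $D$
\begin{enumerate}
\item Serve the demands of the vertices of $x$.
\item Let $\lambda$ be the literal on $x$ that is false under the colors of these vertices. Let $D$ be the premise from which the resolution step removes $\lambda$.
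\item Serve all demands that are heavy in $D$.
\item Restrict $\varphi$ to the demands that are heavy in $D$. Keep in $\gamma$ only the values of $\varphi$, the blocks covering a vertex of $U$ whose demand is heavy in $D$, and the blocks of the disequalities of $D$.
\end{enumerate}
\end{framed}
\caption{One step of the descent. Unserved demands are served one at a time by applying Lemma~\ref{lem:extend} to the clause $C$.}
\label{fig:descend}
\end{figure}

\begin{lemma}\label{lem:descend}
The procedure in Figure~\ref{fig:descend} can always be carried out, and its result is good for $D$.
\end{lemma}

\begin{proof}
No unserved demand is heavy in $C$. So Lemma~\ref{lem:extend} lets us serve any demand, and still evade $C$, as long as $|\gamma|\le75w$. Step~1 adds at most two blocks.

We have $D\subseteq C\cup\{\lambda\}$, and $\lambda$ is false under $\gamma$. Hence the position evades $D$ after Step~1. Blocks added later contain no vertex of $x$ and do not hit $C$, so they do not hit $D$ either.

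The clause $D$ is not fat. Otherwise we could serve its $w$ marked demands. The selection would then map all of them to blocks that do not hit $D$, and $P|\varphi$ would be zero by Lemma~\ref{lem:poly}. This is impossible in a position. By Lemma~\ref{lem:filter}, at most $36w$ demands are heavy in $D$. So Step~3 can be carried out, with at most $37w+2+36w\le75w$ blocks.

Restricting $\varphi$ keeps $P|\varphi$ non-zero. A block with a vertex $v\notin U$ is kept only as the value of $\varphi$ on the demand of $v$. Thus Step~4 yields a position, which evades $D$ and serves its heavy demands. At most $36w$ blocks are kept for these demands. The vertices in the disequalities of $D$ lie in blocks of size two, and hence in $U$. By Lemma~\ref{lem:filter}, they account for at most $w$ further blocks. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Applying Lemma~\ref{lem:descend} repeatedly, we reach an axiom $A$ and a position that is good for it. The axiom is not wide. If it were, its own demand would have load $s$ in $A$ and be heavy, so a block of $\gamma$ would hit $A$.

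Take a maximal family of pairwise disjoint blocks that hit $A$. Let $Y_0$ be the set of its vertices and $Z_0$ the set of its colors, so that $|Y_0|<16s$ and $|Z_0|<8s$. By maximality,
\begin{equation}\label{eq:cover}
\text{every block that hits $A$ has a vertex in $Y_0$ or its color in $Z_0$.}
\end{equation}

We now extend $\gamma$ to cover $Y_0$, one vertex at a time; the polynomial is no longer needed. The demand of an uncovered vertex is not heavy in $A$, so fewer than $s$ of its $32s$ blocks hit $A$. At most $37w+16s\le17s$ colors are ever in use. Hence one of these blocks has an unused color and does not hit $A$, and we add it.

Let $Y$ be the set of vertices now covered, and let $Z$ consist of $Z_0$ and the colors used by $\gamma$. Then $|Y|\le17s$ and $|Z|\le25s$. Obtain $L'$ by fixing $Y$ according to $\gamma$ and deleting $Z$ from the lists of all other open vertices of $G$. These keep at least $7s$ colors. Since $\gamma$ is proper, takes its colors from $L$, and uses only colors in $Z$, the assignment $L'$ is $2$-loose. So it is an $r$-refinement of $L$.

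It remains to check that each literal of $A$ is false under $L'$.
\begin{itemize}
\item Consider a unary literal on $v$. If $v\in Y$, the literal does not accept the color of $v$, since no block of $\gamma$ hits $A$. If $v\notin Y$ and the literal accepted some $j\in L'(v)$, the block $(\{v\},j)$ would contradict~(\ref{eq:cover}).
\item Consider $u\teq v$ with $uv\notin E$. If both vertices are in $Y$, their colors differ, since no block of $\gamma$ hits $A$. If exactly one is, its color is in $Z$ and the list of the other avoids $Z$. If neither is, a common color $j$ would give a block $(\{u,v\},j)$ that contradicts~(\ref{eq:cover}).
\item For $u\tneq v$, the two vertices form a block of $\gamma$ and are fixed to the same color. \qed
\end{itemize}
\end{proof}

\section{Solvers That Prune with a Bound}\label{sec:bounds}

To apply Theorem~\ref{thm:main}, we need to know which lemmas can be false under a list assignment $L$. Let $H_L$ be the graph whose vertices are the open vertices of $L$ and the constants $c_1,\ldots,c_k$, where $c_j$ is given the list $\{j\}$. Two of them are adjacent if they are adjacent in $G$ or have disjoint lists.

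\begin{lemma}\label{lem:node}
Let $A$ be false under a $2$-loose list assignment $L$. Then $A$ is not a basic lemma. If $A$ is a $\beta$-lemma for a bound $\beta$, then $\beta(H_L)>k$.
\end{lemma}

\begin{proof}
Map each fixed vertex to the constant of its color, and everything else to itself. Since $A$ is false under $L$, terms that are identified in its conflict graph have the same image. Every edge of the conflict graph comes from an edge of $G$ or from two terms with disjoint lists. An edge of $G$ with a fixed endpoint also has disjoint lists, because $L$ is $2$-loose. So the map is a homomorphism from the conflict graph to $H_L$. Lists are non-empty, so $H_L$ has no loop and no vertex adjacent to all the constants. Both claims follow. \qed
\end{proof}

Coloring solvers often remove part of the symmetry by precoloring a clique. We include this in the next result.

\begin{theorem}\label{thm:additive}
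Let $\beta$ be a bound and let $q_1,\ldots,q_m$ be a clique of $G$, with $0\le m\le k$. If the $\beta$-lemmas and the unit clauses $q_j\teq c_j$ for $j\in[m]$ have a refutation of size at most $S$, then
\[
k\le\beta(G)+r(S)=\beta(G)+O(\log^3S).
\]
\end{theorem}

\begin{proof}
Let $r=r(S)$ and suppose $k>\beta(G)+r$. Then $k-m>r$. Put $L(q_j)=\{j\}$, and give every other vertex all colors except those of its neighbors in the clique. This assignment is $r$-loose. By Theorem~\ref{thm:main}, some axiom is false under an $r$-refinement $L'$, with deleted colors $Z$. That axiom is not one of the clauses $q_j\teq c_j$. So $\beta(H_{L'})>k$ by Lemma~\ref{lem:node}.

Delete from $H_{L'}$ the constants $c_j$ with $j\in Z$. Since $k-m>|Z|$, any two open vertices share a color, so they are adjacent only if they are adjacent in $G$. An open vertex is adjacent to a remaining constant $c_j$ exactly when $j\le m$ and it is a neighbor of $q_j$. Reading $c_j$ as $q_j$ for $j\le m$, the remaining graph is an induced subgraph of $G$ with $K_{k-|Z|}$ glued along a clique. By Definition~\ref{def:bound},
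\[
\beta(H_{L'})\le|Z|+\max(\beta(G),\,k-|Z|)=k,
\]
a contradiction. \qed
\end{proof}

\section{Breaking the Symmetry of Domain Constants}\label{sec:symmetry}

MACE-style model finders~\cite{CS,RSV} order the vertices as $v_1,\ldots,v_n$ and require new colors to appear in increasing order. They add the \emph{precedence clauses}
\begin{align}
&v_i\teq c_1\vee\cdots\vee v_i\teq c_i && (i\le\min(n,k)),\label{eq:p1}\\
&v_i\tneq c_j\vee v_1\teq c_{j-1}\vee\cdots\vee v_{i-1}\teq c_{j-1} && (i\le n,\ 2\le j\le k).\label{eq:p2}
\end{align}
These clauses preserve satisfiability but need not hold in every coloring, so Theorem~\ref{thm:additive} does not apply to them. Its conclusion in fact fails.

\begin{proposition}\label{prop:pentagons}
Let $G$ be the join of $t$ five-cycles, ordered cycle by cycle, and let $k=3t-1$. The basic lemmas and the precedence clauses have a refutation of size polynomial in $t$.
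\end{proposition}

\begin{proof}
Let $V_i$ consist of the first $i$ cycles. Let $W_{i,j}$ be the clause $\bigvee_{v\in V_i}v\teq c_j$, taken to be empty when $j>k$. For $2\le j\le k$, a disjunct $W_{i,j}$ can be replaced by $W_{i,j-1}$, by resolving each of its literals with~(\ref{eq:p2}). Starting from~(\ref{eq:p2}), we thus derive
\begin{equation}\label{eq:down}
v\tneq c_{j'}\vee W_{i,j}\qquad(v\in V_i,\ j<j'\le k).
\end{equation}

We derive $W_{i,3i}$ by induction on $i$. From $W_{i-1,3i-3}$ we obtain $W_{i-1,j}$ for all $j\le3i-3$; nothing is needed when $i=1$. A vertex $v$ of cycle $i$ is adjacent to all of $V_{i-1}$, so we obtain $v\tneq c_j$ for these $j$. Resolving $v\teq c_1\vee\cdots\vee v\teq c_k$ with these units, and with~(\ref{eq:down}) for $j=3i$, gives
\[
v\teq c_{3i-2}\vee v\teq c_{3i-1}\vee W_{i,3i}.
\]
A five-cycle is not $2$-colorable, so a constant number of further steps gives $W_{i,3i}$. Finally, $W_{t,3t}$ is the empty clause. \qed
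\end{proof}

Precedence clauses thus let a solver add up the gains made in different parts of a graph. The next theorem shows that the total is still limited by the clique number.

\begin{theorem}\label{thm:precedence}
Let $\omega=\omega(G)$, and order the vertices of $G$ arbitrarily.
\begin{enumerate}
\item If the basic lemmas and the precedence clauses have a refutation of size at most $S$, then $k<\omega\cdot r(S)$.
\item If the $\omega$-lemmas and the precedence clauses have a refutation of size at most $S$, then $k<\omega\,(\omega+r(S))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=r(S)$. Put $t=r$ for Point~1 and $t=r+\omega$ for Point~2, and suppose $k\ge\omega t$.

Scan the vertices in order, and call a vertex a \emph{leader} if fewer than $t$ earlier leaders are non-adjacent to it. Greedy coloring of the complement graph partitions the leaders into at most $t$ cliques of $G$. So there are at most $\omega t\le k$ leaders. Fix the $j$-th leader to color $j$. Give every other vertex the colors of $t$ earlier leaders that are not adjacent to it. This list assignment is $t$-loose. By Theorem~\ref{thm:main}, some axiom $A$ is false under an $r$-refinement $L'$ of it.

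If $j\in L'(v_i)$, then the $j$-th leader is among $v_1,\ldots,v_i$. Hence $j\le i$, so~(\ref{eq:p1}) is not false under $L'$. If moreover $j\ge2$, one of $v_1,\ldots,v_{i-1}$ is fixed to $j-1$, so~(\ref{eq:p2}) is not false either. Thus $A$ is not a precedence clause. By Lemma~\ref{lem:node} it is not a basic lemma, which proves Point~1.

For Point~2, Lemma~\ref{lem:node} gives a clique of size $k+1$ in $H_{L'}$. Let $X$ be its set of open vertices. Each has at least $t-r=\omega$ colors. Vertices of $X$ that share a color are adjacent in $G$, so each color occurs in at most $\omega$ of their lists. These lists therefore contain at least $|X|$ colors in total. The constants of those colors cannot belong to the clique. So the clique has at most $|X|+(k-|X|)=k$ elements, a contradiction. \qed
\end{proof}

\section{Results for Solvers and Graph Families}\label{sec:results}

\subsection{Lower Bounds}

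To find a minimal model of $G$, the FCC solver must derive $\neg\card{k}$ for $k=\chi(G)-1$. Section~\ref{sec:system} and Theorem~\ref{thm:additive} give the following.

\begin{corollary}
If the FCC solver of~\cite{RTB} finds a minimal model of the disequalities of a graph $G$ in $N$ rule applications, then $\chi(G)\le\omega(G)+O(\log^3N)$.
\end{corollary}

That solver was evaluated on random graphs. With probability tending to $1$, the random graph $G(n,1/2)$ has clique number at most $2\log n$. Theorems~\ref{thm:additive} and~\ref{thm:precedence} show that the search becomes expensive long before $k$ approaches the chromatic number.

\begin{corollary}
With probability tending to $1$, the following hold for $G(n,1/2)$.
\begin{enumerate}
\item For all $k\ge4\log n$, every refutation from $\omega$-lemmas has size $2^{\Omega(k^{1/3})}$.
\item For all $k\ge8\log^2n$ and all vertex orders, every refutation from $\omega$-lemmas and precedence clauses has size $2^{\Omega((k/\log n)^{1/3})}$.
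\end{enumerate}
\end{corollary}

The join of $t$ five-cycles has $\chi=3t$ and $\chi_f=5t/2$. Theorem~\ref{thm:additive} and Proposition~\ref{prop:pentagons} therefore separate the two designs.

\begin{corollary}
For the join of $t$ five-cycles, ordered cycle by cycle, and $k=3t-1$, the MACE-style encoding with precedence clauses has refutations of polynomial size. Every refutation from $\chi_f$-lemmas has size $2^{\Omega(t^{1/3})}$, even with domain constants and a precolored clique.
\end{corollary}

\subsection{Limits of the Bounds}\label{sec:limits}

The term $\log^3S$ in Theorem~\ref{thm:additive} cannot be replaced by $\log^cS$ for any $c<2$.

\begin{proposition}\label{prop:tight}
For every $a\ge2$ there are a graph $G$ and an integer $k$, with $k-\omega(G)\ge(a-1)a/\log a-1$, such that the $\omega$-lemmas have a refutation of size $2^{O(a)}$ that uses no unary atoms.
\end{proposition}

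\begin{proof}
For $0\le i\le2a$, let $I_i=\{i,\ldots,i+a-1\}\subseteq\mathbb{Z}_{2a}$. These intervals are distinct, except that $I_{2a}=I_0$. Define a graph $D$ with vertices $h_j$ for $j\in\mathbb{Z}_{2a}$ and $p_{ij}$ for $j\in I_i$. Let $T_i=\{h_j,p_{ij}\mid j\in I_i\}$. The edges of $D$ are all pairs within each $T_i$ other than the pairs $h_jp_{ij}$, and all pairs $p_{ij}p_{i'j}$ with $i\ne i'$.

We claim that $\omega(D)\le a+1$. A clique of vertices $h_j$ has at most $a$ elements, since $h_j$ and $h_{j+a}$ are not adjacent. A clique that has some $p$-vertices, all with the same first index $i$, lies in $T_i$ and also has at most $a$ elements. Any other clique has $u\ge2$ $p$-vertices, all with the same second index $j$. Their intervals contain $j$, and at least $u-1$ of them are distinct. So the intervals have at most $a-u+2$ common elements, including $j$. The clique thus has at most $a-u+1$ $h$-vertices, which proves the claim.

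Let $A_i=\bigvee_{j\in I_i}h_j\teq p_{ij}$. The clauses $h_j\tneq p_{ij}\vee h_j\tneq p_{i'j}$ for $i\ne i'$ are basic lemmas. Together with $A_0,\ldots,A_{2a}$, they form a pigeonhole formula with $2a+1$ pigeons and $2a$ holes. It has a refutation $\rho$ of size $2^{O(a)}$~\cite{BP}.

Let $G$ be the join of $b=\lceil a/\log a\rceil$ copies of $D$, and let $k=2ab-1$. Then $k-\omega(G)\ge(a-1)b-1$. Any choice of one set $T_i$ in each copy gives $k+1$ vertices. Resolving their clique lemma with the input disequalities gives
\[
A^{(1)}_{i_1}\vee\cdots\vee A^{(b)}_{i_b}
\]
in $O(k^2)$ steps, where the superscript names the copy. For each choice of $i_1,\ldots,i_{b-1}$, running $\rho$ in the last copy removes the last disjunct. We repeat this for the copies $b-1,\ldots,1$. The total size is at most $(2a+1)^b\,(2^{O(a)}+O(k^2))=2^{O(a)}$. \qed
\end{proof}

For the graph $D$ itself and $k=2a-1$, just $2a+1$ clique lemmas make the problem unsatisfiable modulo equality. Yet every refutation from $\omega$-lemmas has size $2^{\Omega(a^{1/3})}$ by Theorem~\ref{thm:additive}. Here the cost lies in combining the lemmas.

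Finally, the restriction to graphs cannot simply be dropped.

\begin{example}
Take constants $x_0,\ldots,x_k$ and $y_0,\ldots,y_k$. For all $i<i'$ and $j<j'$, assert $R(x_i,y_j)$ and $\neg R(x_{i'},y_{j'})$ with a fresh predicate $R$. These literals entail no disequality between two constants. Congruence, however, gives the clauses $x_i\tneq x_{i'}\vee y_j\tneq y_{j'}$. With the clique lemmas on the $x_i$ and on the $y_j$, they refute $\card{k}$ in size $O(k^4)$. \qed
\end{example}

\section{Conclusion}

We have shown that, on every graph coloring input, clause learning over equality and unary atoms adds only $O(\log^3S)$ colors in size $S$ to the bound with which the theory solver prunes. This limits the FCC solver, the MACE-style encoding, and their combination, under all heuristics. Precedence clauses can give an exponential advantage over all three. Even so, short refutations from precedence clauses and clique lemmas exist only when the graph has a large clique relative to $k$.

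Several questions remain. Our upper and lower bounds on the additive gain have exponents $3$ and $2$, which reflects the difference between the pigeonhole bounds of~\cite{R03} and~\cite{BP}. We do not know whether the term $\omega^2$ in Theorem~\ref{thm:precedence} is needed. The theorems also do not cover solvers that permute the colors in learned clauses, or that introduce atoms about many vertices at once, such as counters. These are natural features to examine when designing a stronger cardinality solver.

\end{document}
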